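# Tuning-Free Learning Under Multiple Change Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Detect-and-restart methods raise an alarm when two estimates differ by more than a known error bound. For most estimators such a bound depends on unknown quantities, such as a variance or a smoothness level. We show that the bound is not needed. Our algorithm, Self-Calibrated Tracking (SCT), takes an arbitrary estimator with values in a metric space and has no other input. Suppose the estimator's risk on mixtures of the regimes is at most $r(n)$ after $n$ samples. With $S$ changes in $T$ rounds and $L=\lfloor T/(S+1)\rfloor$, the regret of SCT is at most a constant times

$$(S+1)\Big[\sum_{n<L}r(n)+\max_{1\le n\le L}n\,r(n-1)\log\frac{eL}{n}\Big].$$

This holds simultaneously for all learning curves $r$, all doubling losses, and all $S$ and $T$. A matching lower bound applies even to learners that know all of these. No condition on jump sizes is imposed. If the estimator is guaranteed only on i.i.d. data, the changes must be of order $\log T$ rounds apart. If it is guaranteed on pooled data, they may be arbitrarily close. We prove that neither the use of mixtures nor the logarithmic spacing can be dropped from the i.i.d. statement.

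## 1 Introduction

### 1.1 Background

A learner that tracks a changing environment must decide when its old data have stopped being useful. Gafni, Iyengar and Zeevi (2026) study this decision for a piecewise-constant mean under squared loss, without assuming that changes are detectable. Their Anytime Tracking CUSUM (ATC) algorithm has regret $O(\sigma^2(S+1)\log T+M^2S)$, where $\sigma^2$ is a sub-Gaussian variance proxy and $M$ bounds the range of the means. They prove a lower bound of order $\sigma^2(S+1)\log(T/(S+1))$. They also identify *endogenous confounding*: after a missed change, the learner's reference data come from several regimes.

ATC must be told $\sigma$, and their experiments show that it breaks down when $\sigma$ is underestimated. They ask about unknown variance, other losses, other observation models, and the gap between the two bounds. These are cases of one question. *If we know how to learn in a stationary environment, but not how fast we learn, can we still track at the optimal cost?*

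Estimating a variance does not answer it. An estimator's error includes its bias, and in nonparametric problems honest error bars that adapt to the unknown smoothness do not exist (Low, 1997). Confounding adds a second difficulty. A threshold learned from past data is learned from data that may contain missed changes, where the estimator's stationary guarantee says nothing.

### 1.2 Main contributions

**An algorithm without tuning.** SCT (Section 3) calls a given estimator and compares distances between its outputs. It is not told the model, the target, the noise level, the learning curve, the loss, the horizon or the number of changes.

**Optimal regret.** Theorem 4.1 proves the bound in the abstract. Theorem 4.2 shows that it is unimprovable for every learning curve of at most polynomial decay, in a sense made precise there. The table lists three consequences, each optimal in $S$ and $T$.

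| Target | Loss | Order of regret |
|---|---|---|
| Mean, unknown finite variance | squared | $(S+1)\log(eL)$ |
| Mean, unknown finite variance | absolute | $\sqrt{(S+1)T}$ |
| Density, unknown smoothness $\beta$, logarithmic spacing | sup norm | $T\,(\log(eL)/L)^{\beta/(2\beta+1)}$ |

**Confounded data can be treated as i.i.d.** We give a sampler that keeps a constant fraction of a stream without knowing its change points. Under logarithmic spacing, any guarantee for i.i.d. samples from mixtures holds for its output up to an absolute constant (Proposition 3.1).

**The limits of self-calibration.** Theorem 4.3 shows that confounding can force linear regret on every policy. This happens if the estimator is guaranteed only on the regimes themselves. It also happens if the estimator is guaranteed on i.i.d. mixtures but the spacing is $o(\log T)$.

### 1.3 Related literature

**Online learning in non-stationary environments.** The closest general results select a look-back window in the manner of Lepski (1990). Huang and Wang (2023) obtain regret that is optimal up to logarithmic factors, with thresholds set from a known order of the stochastic error. Mazzetto and Upfal (2023) take uniform-convergence constants as input. The black-box reduction of Wei and Luo (2021) requires the regret bound of its base learner. These works also cover gradual drift, and the last covers bandit feedback. We treat neither.

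Expert aggregation needs no learning curve (Herbster and Warmuth, 1998; Hazan and Seshadhri, 2009). It gives $O(S\log(T/S))$ switching regret for exp-concave losses (see Gokcesu and Gokcesu, 2021), which covers the first row of the table for data in a known bounded range. For convex losses it gives bounds without logarithmic overhead (Pasteris et al., 2024). However, aggregation needs feedback on the loss. Losses such as $|\hat\mu-\mu|$ and $\|\hat f-f\|_\infty$ are not observed.

**Change detection and calibration.** Our thresholds use the ideas of subsampling (Politis and Romano, 1994) and rank-based exchangeability tests (Vovk et al., 2003). Spokoiny and Willrich (2019) calibrate a Lepski-type rule by the bootstrap in Gaussian linear models. Our alarm counts exceedances as in higher criticism (Donoho and Jin, 2004), with scale-dependent thresholds as in Dümbgen and Spokoiny (2001).

Proposition 3.1 is related to finite de Finetti theorems (Diaconis and Freedman, 1980) and their domination form (Christandl et al., 2009). Its constant depends on neither the sample space nor the number of regimes. Garg et al. (2023) study testing from a few samples per distribution when the grouping is known. In our problem the grouping is hidden.

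## 2 Problem formulation

The observations $X_1,\dots,X_T$ are independent and take values in an arbitrary measurable space. There are deterministic change points $1=\tau_0<\tau_1<\dots<\tau_{S+1}=T+1$. On the segment $\mathcal I_j=[\tau_j,\tau_{j+1})$ the observations have law $P_j$, called a *regime*. Let $\mathcal Q$ be the set of mixtures of $P_0,\dots,P_S$.

Each $Q\in\mathcal Q$ has a target $\theta(Q)$ in a separable metric space $(\Theta,d)$, and $\theta_j=\theta(P_j)$. A *doubling loss* is a nondecreasing function $\ell\ge0$ with $\ell(2x)\le\kappa\,\ell(x)$ for some $\kappa\ge1$. Every power $x^p$ with $p>0$ is an example. Writing $e(a,b)=\ell(d(a,b))$, we have

$$e(a,c)\le\kappa\max\{e(a,b),e(b,c)\}.\tag{1}$$

A policy outputs $\hat\theta_t$ from $X_1,\dots,X_{t-1}$ and internal randomness. Its regret is

$$\mathcal R_T=\mathbb E\sum_{j=0}^S\sum_{t\in\mathcal I_j}e(\hat\theta_t,\theta_j).$$

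The learner is given a measurable estimator $A$ that maps finite samples to $\Theta$, with a default value $A(\varnothing)$. Its quality is described by a nonincreasing *learning curve* $r:\{0,1,\dots\}\to[0,\infty)$ through

$$\mathbb E\,e\big(A(Y_1,\dots,Y_n),\theta(Q)\big)\le r(n),\qquad n\ge0.\tag{2}$$

**Assumption 2.1.** At least one of the following holds.

- **(I) I.i.d. guarantee.** Inequality (2) holds for i.i.d. samples from every $Q\in\mathcal Q$. Moreover, $\tau_{j+1}-\tau_j\ge C_0\log T$ for $1\le j<S$, where $C_0$ is an absolute constant.
- **(P) Pooled guarantee.** Take any finite pool of independent observations, each from one of the regimes, and let $Q$ be the average of their laws. Inequality (2) holds when $Y_1,\dots,Y_n$ are drawn from the pool uniformly without replacement. No spacing is required.

The learner knows only $A$ and $d$. It does not know which alternative holds. We define

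$$L=\Big\lfloor\frac T{S+1}\Big\rfloor,\qquad V(N)=\sum_{n=0}^{N-1}r(n),\qquad \Psi_r(L)=V(L)+\max_{1\le n\le L}n\,r(n-1)\log\frac{eL}n .$$

The first term of $\Psi_r$ is the cost of learning one segment from scratch. The second is the cost of noticing one change.

### 2.1 Illustrative examples of the model

**Example 1 (A mean with unknown variance).** Let the observations lie in a separable Hilbert space, with $\|\mathbb EX_t\|\le M$ and $\mathbb E\|X_t-\mathbb EX_t\|^2\le\sigma^2$. Heavy tails are allowed. Let $A$ be the sample mean, with $A(\varnothing)=0$.

For a sample drawn from a pool, the noise contributes at most $\sigma^2/n$ to the mean squared error. The choice of indices contributes at most $M^2/n$. Thus (P) holds for squared loss with $r(n)=2(\sigma^2+M^2)/(n+1)$, and $\Psi_r(L)\asymp(\sigma^2+M^2)\log(eL)$. By Jensen's inequality, (P) holds for absolute loss with the square root of this curve. In that case $\Psi_r(L)\asymp(\sigma+M)\sqrt L$.

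**Example 2 (A density of unknown smoothness).** Let the regimes have densities on $\mathbb R$ in a Hölder ball of unknown radius and unknown smoothness $\beta\le\beta_{\max}$. The loss is the sup-norm distance. Giné and Nickl (2010) construct one estimator whose risk is $O((\log n/n)^{\beta/(2\beta+1)})$ uniformly on each such ball.

Hölder balls are convex, so (I) holds under logarithmic spacing, with $\Psi_r(L)\asymp L(\log(eL)/L)^{\beta/(2\beta+1)}$. The stationary rate is minimax. Hence the resulting regret is optimal even for a learner that is told $\beta$ and the change points.

## 3 The Self-Calibrated Tracking (SCT) algorithm

### 3.1 Algorithm structure

Rounds are grouped into consecutive pairs, and pairs into *stages*. Odd rounds supply training data and even rounds supply monitoring data. Stage 0 has one pair and predicts $A(\varnothing)$.

We use two absolute constants. The first is $q=2^{-23}$. The second is an integer $k_0\ge2$ such that $\exp(-qm/4)\le2^{-20}m^{-2}$ for all $m\ge k_0$. Consider a stage whose predecessor lasted $N$ pairs.

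**Sampling phase.** If $N<64$, set $k=0$. Otherwise set $k=\lfloor N/32\rfloor$ and $b=\lceil\log_2N\rceil$, and proceed as follows.

1. Cut the $N$ training observations of the previous stage into consecutive *cells* of length $8b$. Discard the remainder.
2. For each cell, independently draw $\Lambda\sim\mathrm{Gamma}(b,1)$ and then a count from $\mathrm{Poisson}(\Lambda)$. Repeat this whole step until every count is at most $4b$ and their sum is at least $2k$.
3. From each cell, select that many observations uniformly without replacement. Shuffle all selected observations and keep the first $2k$, denoted $Y_1,\dots,Y_{2k}$.

**Prediction phase.** Predict $\hat\theta=A(Y_1,\dots,Y_k)$ throughout the stage. The *score* of a block of observations is $d(A(\text{block}),\hat\theta)$.

**Calibration phase.** Let $\mathcal N$ be the set of *scales* $n\in\{1,2,4,\dots\}$ with $n\le k/k_0$. For each $n\in\mathcal N$, cut $Y_{k+1},\dots,Y_{2k}$ into $m_n=\lfloor k/n\rfloor$ blocks of length $n$. Let $\gamma_n$ be the $\lceil qm_n\rceil$-th largest of their scores.

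**Detection phase.** For each $n\in\mathcal N$, cut the monitoring observations of the current stage into consecutive blocks of length $n$. A block is *flagged* if its score exceeds $\gamma_n$. For each $u\in\{1,2,4,\dots\}$, cut these blocks into consecutive *groups* of $u$ blocks. A group is *positive* if more than half of its blocks are flagged.

Let $H_{n,u}$ be the number of completed positive groups. The stage ends as soon as

$$H_{n,u}>2^{-u}N/n\quad\text{for some }(n,u),\tag{3}$$

or after $2N$ pairs, whichever comes first.

### 3.2 Balancing stability and adaptivity

**Stability.** Without a change, monitoring scores and calibration scores have the same law, whatever the bias of $A$. Early alarms are then unlikely and stage lengths tend to double. A false alarm usually shortens the next training window by only a constant factor. SCT can therefore tolerate a constant false-alarm probability per stage and avoids a union bound over the horizon.

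**Adaptivity.** If the current loss is much larger than $r(n)$, most blocks of length $n$ are flagged. One long segment of this kind triggers (3) with $u\asymp\log(N/n)$. Many short segments trigger it together with a smaller $u$, even when none is detectable alone. This is how the algorithm adapts to $S$. Each stage trains only on its predecessor, so a change affects at most two stages.

### 3.3 Calibration on confounded data

The adaptivity argument needs $\gamma_n$ to remain small when the training window contains missed changes. A uniform subsample of that window is not an i.i.d. sample from a mixture, because the numbers of points from the regimes fluctuate too little. The Gamma variables add enough fluctuation to correct this, wherever the boundaries lie.

**Proposition 3.1 (Domination by i.i.d. mixtures).** *There are absolute constants $C_1,C_2$ with the following property. Apply the sampling phase to $N\ge64$ independent observations whose law is piecewise constant, with consecutive changes at least $C_1\log N$ apart. For every measurable $f\ge0$,*

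$$\mathbb E f(Y_1,\dots,Y_{2k})\le C_2\sup_Q\int f\,dQ^{\otimes2k},$$

*where $Q$ ranges over mixtures of the regimes.*

The proof is in App. A.6.

**Computational considerations.** Each observation is passed to $A$ at most $O(\log T)$ times. Only data from the current and previous stages are stored.

## 4 Regret analysis

### 4.1 Upper bound

**Theorem 4.1 (Regret upper bound for SCT).** *There is an absolute constant $C$ such that, for every estimator, environment, doubling loss and learning curve satisfying Assumption 2.1,*

$$\mathcal R_T^{\mathrm{SCT}}\le C\kappa^2\,(S+1)\,\Psi_r(L).$$

The proof is in App. A.2.

**Proof sketch.**

*Step 1: Growth of stages.* Within one segment, the stage length visits each dyadic range $O(1)$ times in expectation. The stages trained there therefore have total estimation cost $O(V(|\mathcal I_j|))$.

*Step 2: Quality of thresholds.* Up to an excess that can be charged to estimation, the thresholds are as small as those of a learner who knows $r$. Under (I), this uses Proposition 3.1.

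*Step 3: Outdated estimates.* Each segment meets at most two stages that were trained partly outside it. The loss is constant on each such intersection, so only one scale is charged for it. Rule (3) bounds the total time spent at that scale. This gives the maximum over scales in $\Psi_r$.

### 4.2 Lower bounds

**Theorem 4.2 (Regret lower bound).** *Consider tracking a Bernoulli mean under a doubling loss $\ell$, and put $r_\ell(n)=\ell((n+1)^{-1/2})$. For $1\le S<T$, the minimax regret over environments with at most $S$ changes has order*

$$(S+1)\,\Psi_{r_\ell}(L),$$

*with constants depending only on $\kappa$. The lower bound holds for policies that know $\ell,S,T$, even if consecutive changes are at least $L/2$ apart. SCT with the sample mean attains the upper bound for all $\ell,S,T$ simultaneously.*

The proof is in App. A.4. Every learning curve with $r(n)\le c\,r(2n+1)$ for a constant $c$ is of the form $r_\ell$: take $\ell(0)=0$ and $\ell(x)=r(\lceil x^{-2}\rceil-1)$. Theorem 4.1 is therefore tight for each such curve.

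The next result addresses the two conditions in (I).

**Theorem 4.3 (Unavoidable confounding).** *Let $L$ divide $T$, and let $L<m\le T$. There exist a problem with $\Theta=\{0,1\}$ and zero-one loss, an estimator $A$, a stationary environment $\nu_0$, and a family $\mathcal E$ of environments with segments of length $L$, such that:*

1. *In $\nu_0$, inequality (2) holds with $r(n)=1$ for $n<m$ and $r(n)=1/T$ for $n\ge m$.*
2. *In each environment of $\mathcal E$, the estimator never errs on i.i.d. samples from a regime. On i.i.d. samples of any size from a mixture of the regimes, it errs with probability at most*
$$\eta=2\exp\Big(-\frac TL\Big(\frac m{8T}\Big)^{L+1}\Big).$$
3. *Every policy has regret at least $T/3$ in $\nu_0$ or in some member of $\mathcal E$.*

The proof is in App. A.5.

### 4.3 Discussion

- **Mixtures are necessary.** Take $L=\sqrt T$ and $m=L+1$ in Theorem 4.3. If Theorem 4.1 needed (2) only on the regimes, it would give regret $O(\sqrt T\log T)$ in $\nu_0$ and zero in $\mathcal E$. No policy achieves this.
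- **Logarithmic spacing is necessary in (I).** Take $L=o(\log T)$ and $m=\lceil8T^{1-1/(2L+2)}\rceil=o(T)$, so that $\eta\le2\exp(-\sqrt T/L)$. Without the spacing condition, Theorem 4.1 would give $O(m\log(eT/m))=o(T)$ in $\nu_0$ and $O(T\eta)=o(1)$ in $\mathcal E$. This is also impossible.
- **Detection is free at slow rates.** If $r(n)\asymp(n+1)^{-a}$ with $a<1$, then $\Psi_r(L)\asymp V(L)$. This is the cost of restarting at known, equally spaced change points. At $a=1$ both terms have order $\log(eL)$, and for $a>1$ detection dominates.
- **Comparison with ATC.** For fixed $M/\sigma$, Example 1 matches the lower bound of Gafni et al. without knowing $\sigma$, $S$ or $T$. Their upper bound has a better dependence on $M$ when $M\gg\sigma$.

## 5 Conclusion and future work

An estimator that works on mixtures can be turned into a tracker with optimal worst-case regret, without knowing how well the estimator works. The mixture condition is where endogenous confounding enters, and Theorem 4.3 shows that no algorithm can remove it.

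Our results concern rates. The constants were chosen to keep the proofs short and are too large for practical use, and we report no experiments. Practical calibration, gradual drift and dependent observations remain open.

## References

- Christandl, M., König, R., and Renner, R. (2009). Postselection technique for quantum channels with applications to quantum cryptography. *Phys. Rev. Lett.* 102.
- Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8.
- Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.
- Dümbgen, L., Samworth, R., and Wellner, J. (2021). Bounding distributional errors via density ratios. *Bernoulli* 27.
- Dümbgen, L. and Spokoiny, V. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.
- Gafni, T., Iyengar, G., and Zeevi, A. (2026). The cost of learning under multiple change points. arXiv:2602.11406.
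- Garg, S., Pabbaraju, C., Shiragur, K., and Valiant, G. (2023). Testing with non-identically distributed samples. Preprint.
- Giné, E. and Nickl, R. (2010). Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. *Bernoulli* 16.
- Gokcesu, K. and Gokcesu, H. (2021). Near-linear time algorithm with near-logarithmic regret per switch for mixable/exp-concave losses. arXiv:2109.13786.
- Hazan, E. and Seshadhri, C. (2009). Efficient learning algorithms for changing environments. *ICML*.
- Herbster, M. and Warmuth, M. (1998). Tracking the best expert. *Machine Learning* 32.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Huang, C. and Wang, K. (2023). A stability principle for learning under non-stationarity. arXiv:2310.18304.
- Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
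- Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25.
- Low, M. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.
- Mazzetto, A. and Upfal, E. (2023). An adaptive algorithm for learning with unknown distribution drift. arXiv:2305.02252.
- Pasteris, S., Hicks, C., Mavroudis, V., and Herbster, M. (2024). Online convex optimisation: the optimal switching regret for all segmentations simultaneously. arXiv:2405.20824.
- Politis, D. and Romano, J. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* 22.
- Spokoiny, V. and Willrich, N. (2019). Bootstrap tuning in Gaussian ordered model selection. *Ann. Statist.* 47.
- Vovk, V., Nouretdinov, I., and Gammerman, A. (2003). Testing exchangeability on-line. *ICML*.
- Wei, C.-Y. and Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. arXiv:2102.05406.

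## A Appendix

### A.1 Notations

The letters $c,C$ denote positive absolute constants, and $c_1=2/q$. We continue the last regime beyond round $T$ and count only stages that begin by round $T$.

Stage $i$ has $N_i$ pairs. When discussing stage $i\ge1$ we write $N=N_{i-1}$. The stage has at most $4N$ rounds, and the values of $N$ over all counted stages sum to at most $T$.

Let $\mathcal H_i$ be generated by the monitoring data and internal randomness through stage $i-1$, together with the training data through stage $i-2$. It determines the endpoints of stage $i-1$. Given $\mathcal H_i$, the training observations from stage $i-1$ onward and the monitoring observations from stage $i$ onward are independent with their original laws, because the algorithm has not yet examined them.

Stage $i$ is *trained in* $\mathcal I_j$ if stage $i-1$ lies inside $\mathcal I_j$. A stage $i\ge1$ that is trained in no segment is *mixed*. There are at most $S$ mixed stages.

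A *piece* is a nonempty intersection of a stage $i\ge1$ with a segment $\mathcal I_j$. It is *stale* unless the stage is trained in $\mathcal I_j$. Only the first two stages that meet a segment can give stale pieces, so there are at most $2(S+1)$ of them.

Put $n^-=\lfloor n/2\rfloor$. A primed sum runs over powers of two. Define

$$W(N)=\frac1N\sideset{}{'}\sum_{n\le N}n^2\,r(n^-).$$

Monotonicity of $r$ and the definition of $L$ give

$$W(N)\le\sideset{}{'}\sum_{n\le N}n\,r(n^-)\le CV(N),\qquad V(N)\le\Big(1+\frac NL\Big)V(L),\qquad \frac TL\le2(S+1).\tag{4}$$

For a given stage, let $\bar n=\max(\mathcal N\cup\{0\})$ and define

$$B_0=\max_je(\hat\theta,\theta_j),\qquad B_n=\kappa\max\{\ell(\gamma_n),c_1r(n)\}\quad(n\in\mathcal N),$$

$$\Xi=\max_{n\in\mathcal N\cup\{0\}}\Big(\min_{n'\le n}B_{n'}-\kappa^2c_1r(n)\Big)_+,\qquad U=\Xi+\kappa^2c_1r(\bar n).$$

Here $n'$ also ranges over $\mathcal N\cup\{0\}$. These quantities are functions of the sample $Y$ and appear only in the analysis.

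The *scale* $n_J$ of a piece $J\subseteq\mathcal I_j$ is the smallest $n\in\mathcal N$ with $e(\hat\theta,\theta_j)>B_n$, if one exists. By minimality,

$$e(\hat\theta,\theta_j)\le\begin{cases}U+\kappa^2c_1\,r(n_J^-)&\text{if $J$ has a scale},\\U&\text{otherwise.}\end{cases}\tag{5}$$

### A.2 Proof of Theorem 4.1

We use four lemmas, proved in App. A.3.

**Lemma A.1 (Stages tend to grow).** *Suppose all training and monitoring observations used by a stage are i.i.d. Its length $N'$ in pairs satisfies $\mathbb E[1/N']\le3/(4N)$.*

**Lemma A.2 (Expected number of stages).** *For every $j$ and $x\ge1$, the expected number of stages trained in $\mathcal I_j$ with $x\le N<2x$ is at most 8.*

**Lemma A.3 (Quality of thresholds).** *Every stage $i\ge1$ satisfies $\mathbb E[NU\mid\mathcal H_i]\le C\kappa^2V(N)$. If it is trained in $\mathcal I_j$, then*

$$\mathbb E\big[N\big(U+e(\hat\theta,\theta_j)\big)\mid\mathcal H_i\big]\le C\kappa^2W(N).$$

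**Lemma A.4 (Time spent on stale pieces).** *Summing over stale pieces that have a scale, and writing $|J|$ for the number of rounds in $J$,*

$$\mathbb E\sum_J|J|\,r(n_J^-)\le C(S+1)\Psi_r(L).$$

Stage 0 costs at most $2r(0)$. Applying (5) to the stale pieces, the remaining loss is at most

$$\sum_j\ \sum_{\text{stages trained in }\mathcal I_j}4N\big(U+e(\hat\theta,\theta_j)\big)\;+\sum_{\text{mixed stages}}4NU\;+\;\kappa^2c_1\sum_J|J|\,r(n_J^-).\tag{6}$$

The type of stage $i$ is $\mathcal H_i$-measurable. By Lemmas A.2 and A.3, the expected contribution of segment $j$ to the first term is at most

$$C\kappa^2\sideset{}{'}\sum_{x\le|\mathcal I_j|}\frac1x\sideset{}{'}\sum_{n\le x}n^2r(n^-)\le C\kappa^2\sideset{}{'}\sum_{n\le|\mathcal I_j|}n\,r(n^-)\le C\kappa^2V(|\mathcal I_j|).$$

By (4), these contributions sum to at most $C\kappa^2(S+1)V(L)$.

There are at most $S$ mixed stages, and their values of $N$ sum to at most $T$. Lemma A.3 and (4) therefore give the same bound for the second term of (6). Lemma A.4 bounds the third term. ∎

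### A.3 Proofs of Lemmas

#### A.3.1 Proof of Lemma A.1

Given $\hat\theta$, the calibration and monitoring scores at scale $n$ are i.i.d. copies of a variable $Z$. Let $q_n=\mathbb P(Z>\gamma_n\mid Y)$ be the probability that a monitoring block is flagged.

**Step 1: Calibration.** Given $\hat\theta$, let $z=\inf\{s:\mathbb P(Z>s)\le2q\}$. Then $\mathbb P(Z>z)\le2q\le\mathbb P(Z\ge z)$. If $q_n>2q$, then $\gamma_n<z$, so fewer than $qm_n$ calibration scores are at least $z$. Since $m_n\ge\max\{k_0,N/(128n)\}$, Chernoff's bound gives

$$\mathbb P(q_n>2q)\le\exp(-qm_n/4)\le2^{-6}(n/N)^2.$$

**Step 2: Monitoring.** Suppose $q_n\le2q$. Groups of $u$ blocks are independently positive, each with probability at most $2^u(2q)^{u/2}=2^{-10u}$.

Within the first $x<2N$ pairs, the count $H_{n,u}$ has mean and variance at most $2^{-10u}x/n$. This is at most half the threshold in (3). By Chebyshev's inequality, the threshold is crossed with probability at most

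$$\frac{4\cdot2^{-10u}x/n}{(2^{-u}N/n)^2}=4\cdot2^{-8u}\frac{xn}{N^2}.$$

**Step 3: Summation.** Only scales $n\le x$ can raise an alarm within $x$ pairs. Summing both bounds over these scales, and the second also over $u$, gives $\mathbb P(N'\le x)\le x^2/(8N^2)$ for $x<2N$. Hence

$$\mathbb E\frac1{N'}=\int_0^\infty\frac{\mathbb P(N'\le x)}{x^2}\,dx\le\frac{2N}{8N^2}+\frac1{2N}=\frac3{4N}.\qquad∎$$

#### A.3.2 Proof of Lemma A.2

Let $\chi_i$ indicate that stage $i$ is trained in $\mathcal I_j$. The indices with $\chi_i=1$ are consecutive. On $\{\chi_{i+1}=1\}$, stage $i$ runs exactly as it would if regime $j$ continued forever. Lemma A.1 therefore gives

$$\mathbb E\Big[\frac{\chi_{i+1}}{N_i}\,\Big|\,\mathcal H_i\Big]\le\frac3{4N_{i-1}}\qquad\text{on }\{\chi_i=1\}.$$

Let $\iota$ be the first index with $\chi_\iota=1$ and $N_{\iota-1}\ge x$. Iterating from $\iota$ and applying Markov's inequality,

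$$\mathbb P\big(\iota<\infty,\ \chi_{\iota+h}=1,\ N_{\iota+h-1}<2x\big)\le2(3/4)^h.$$

Summing over $h\ge0$ gives 8. ∎

#### A.3.3 Proof of Lemma A.3

Condition on $\mathcal H_i$. We have $\max\{\bar n,1\}\ge cN$, so

$$Nr(k)\le Nr(\bar n)\le CW(N).\tag{7}$$

In a stage trained in $\mathcal I_j$, we also have $\mathbb E\,e(\hat\theta,\theta_j)\le r(k)$. It remains to bound $\mathbb E\,\Xi$. If $k=0$, then $B_0\le r(0)$ and $\Xi=0$. Assume $k>0$.

**Step 1: A pathwise bound.** Fix $Q\in\mathcal Q$ and put $\xi=e(\hat\theta,\theta(Q))$. Call a calibration block of length $n$ *inaccurate* if $e(A(\text{block}),\theta(Q))>c_1r(n)$. Call scale $n$ *bad* if at least $qm_n$ of its blocks are inaccurate.

If $n$ is not bad, one of the $\lceil qm_n\rceil$ highest-scoring blocks is accurate. By (1), $\ell(\gamma_n)\le\kappa\max\{c_1r(n),\xi\}$, and thus

$$B_n\le\kappa^2\big(c_1r(n)+\xi\big).$$

This also holds for $n=0$, because (2) at $n=0$ implies $e(\theta(Q),\theta_j)\le\kappa r(0)$.

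In the definition of $\Xi$, take $n'=n$ if no scale up to $n$ is bad. Otherwise take $n'$ to be the predecessor of the smallest bad scale. This gives

$$\Xi\le\kappa^2\xi+\kappa^2c_1\sum_{n\in\mathcal N}r(n^-)\,\mathbf 1\{n\text{ is bad}\}.\tag{8}$$

**Step 2: I.i.d. samples.** Suppose $Y$ is i.i.d. from a law $Q$ for which (2) holds. Then $\mathbb E\xi\le r(k)$. By Markov's inequality each block is inaccurate with probability at most $q/2$, and the blocks are independent. Chernoff's bound gives

$$\mathbb P(n\text{ is bad})\le\exp(-qm_n/6)\le C(n/N)^2.$$

By (7) and (8), $N\,\mathbb E\,\Xi\le C\kappa^2W(N)$. This proves the second claim of the lemma.

Under (I), the changes in the training subsequence are at least $C_1\log N$ apart when $C_0$ is large enough. Proposition 3.1 with $f=\Xi$ then extends the bound to mixed stages. With (4), this proves the first claim under (I).

**Step 3: Pooled samples.** Under (P), condition also on the set of $2k$ retained positions. Their order is uniform. Let $Q$ be the average of their laws. Again $\mathbb E\xi\le r(k)$, and each block is inaccurate with probability at most $q/2$.

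Given their index sets, distinct blocks are independent. The covariance of two inaccuracy indicators is therefore $\operatorname{Cov}(g(I),g(I'))$ for some $g$ with values in $[0,1]$. Here $(I,I')$ is a uniformly random pair of disjoint $n$-subsets of a set of size $2k$.

The disjointness graph on these subsets has eigenvalues $(-1)^h\binom{2k-n-h}{n-h}$ for $0\le h\le n$, with $h=0$ corresponding to constant functions (Lovász, 1979). Dividing by the degree shows that the covariance is at most $n/(2k-n)\le n/k$.

The fraction of inaccurate blocks thus has variance at most $1/m_n+n/k\le Cn/N$. Chebyshev's inequality gives $\mathbb P(n\text{ is bad})\le Cn/N$. Now (4), (7) and (8) yield $N\,\mathbb E\,\Xi\le C\kappa^2V(N)$. ∎

#### A.3.4 Proof of Lemma A.4

Pieces with $n_J>L$ contribute at most $T\,r(\lfloor L/2\rfloor)\le C(S+1)V(L)$. Consider a stale piece $J\subseteq\mathcal I_j$ of stage $i$ with scale $n\le L$.

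**Step 1: Most blocks are flagged.** Condition on $\mathcal H_i$, the stage's sample $Y$, and the monitoring observations preceding $\mathcal I_j$. These determine whether the piece exists, whether it is stale, and its scale. List the stage's monitoring blocks of length $n$ that lie inside $\mathcal I_j$, continuing as if the stage never ended.

If such a block is not flagged, then (1) gives

$$B_n<e(\hat\theta,\theta_j)\le\kappa\max\{\ell(\gamma_n),\,e(A(\text{block}),\theta_j)\}.$$

This forces $e(A(\text{block}),\theta_j)>c_1r(n)$. The blocks are therefore independently unflagged, each with probability at most $q/2$.

Let $G_J$ be the largest $g$ such that more than $g/10$ of the first $g$ blocks are unflagged, with $G_J=0$ if there is none. By Hoeffding's inequality, its conditional expectation is at most $\sum_{g\ge1}g\exp(-g/200)\le C$. Since there are at most $2(S+1)$ stale pieces,

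$$\mathbb E\sum_JG_J\le C(S+1).\tag{9}$$

**Step 2: Long pieces produce positive groups.** Let $g_J$ count the complete monitoring blocks of length $n$ inside $J$, excluding any block that contains the stage's last observation. Then $|J|\le2n(g_J+3)$.

Let $u$ be a power of two, and suppose $g_J>G_J$ and $g_J\ge4u$. These blocks contain at least $g_J/u-2\ge g_J/(2u)$ complete groups. A group that is not positive has at least $u/2$ unflagged blocks, so there are at most $g_J/(5u)$ such groups. At least $g_J/(4u)$ groups are therefore positive.

All these groups are completed before the stage's last pair, at which time $H_{n,u}\le2^{-u}N/n$. Summing over the stale pieces of scale $n$ in one stage, and then over stages, gives the pathwise bound

$$\sum_{J:\,n_J=n}|J|\le2n\sum_{J:\,n_J=n}(G_J+4u+3)+8u2^{-u}\,T.\tag{10}$$

**Step 3: Choosing $u$.** Take a power of two $u_n$ between $4\log_2(2L/n)$ and $8\log_2(2L/n)$. Then $u_n2^{-u_n}\le2^{-u_n/2}\le(n/L)^2$. Since $n/2\le n^-+1\le n$, we also have $n\,r(n^-)\,u_n\le C\Psi_r(L)$.

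Multiply (10) by $r(n^-)$ and sum over dyadic $n\le L$. Using (9) and (4),

$$\mathbb E\sum_{J:\,n_J\le L}|J|\,r(n_J^-)\le C(S+1)\Psi_r(L)+C\frac TLW(L)\le C(S+1)\Psi_r(L).\qquad∎$$

### A.4 Proof of Theorem 4.2

**Upper bound.** For a sample drawn from a pool, the error of the sample mean is the sum of a noise term and an index-sampling term. Each exceeds $s$ in absolute value with probability at most $2\exp(-2ns^2)$, by Hoeffding's (1963) inequalities for independent variables and for sampling without replacement. Also $\ell(sx)\le\kappa s^{\log_2\kappa}\ell(x)$ for $s\ge1$. Hence (P) holds with $r=C_\kappa r_\ell$, and Theorem 4.1 applies.

For the lower bound put $r=r_\ell$. It suffices to treat the two terms of $\Psi_r$ separately.

**Estimation term.** Fix $S+1$ segments of length at least $L$, with independent means uniform on $[1/4,3/4]$. Consider a prediction made after $n$ observations of the current segment, and let $\Delta=1/(8\sqrt{n+1})$.

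For $\mu\in[1/4,5/8]$, the laws of these observations under $\mu$ and $\mu+\Delta$ have Kullback–Leibler divergence at most $1/12$. By Pinsker's inequality, the two probabilities of an error of at least $\Delta/2$ sum to at least $1/2$. Integrating over $\mu$, the Bayes risk is at least $\frac3{16}\ell(\Delta/2)\ge\frac3{16}\kappa^{-4}r(n)$. Summing over $n<L$ and over segments gives $c\kappa^{-4}(S+1)V(L)$.

**Detection term.** We follow the window argument of Gafni et al. (2026). Fix $1\le n\le L$ and put $x=L/n$. If $x$ is below a large absolute constant, then $n\,r(n-1)\log(ex)\le CV(L)$, and the estimation bound suffices.

Otherwise use the two means $1/2\pm\Delta$ with $\Delta=1/(8\sqrt n)$. Their divergence per observation is at most $1/(3n)$. Take $S$ consecutive stretches of length $L$. The second half of each contains $h\ge x^{3/4}$ disjoint windows of length $w=\lceil n\log x\rceil$. We fix the environment one stretch at a time.

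Let $E_i$ be the event that at least half the predictions in window $i$ lie at $1/2$ or on the side of $1/2$ opposite to the current mean. Let $\mathbb P$ be the law with no change in the stretch.

If $\sum_i\mathbb P(E_i)\ge1$, insert no change. The stretch then costs at least $w\ell(\Delta)/2$.

Otherwise some window has $\mathbb P(E_i)\le1/h$. Flip the mean at the start of that window, and call the new law $\mathbb P'$. The data-processing inequality gives

$$\mathbb P'(E_i)\le\frac{w/(3n)+\log2}{\log h}\le\frac12$$

for large $x$. The stretch then costs at least $w\ell(\Delta)/4$.

Later choices do not affect earlier losses. Since $\ell(\Delta)\ge\kappa^{-3}r(n-1)$, the total is at least $c\kappa^{-3}S\,n\,r(n-1)\log(eL/n)$. In both constructions, consecutive changes are at least $L/2$ apart. ∎

### A.5 Proof of Theorem 4.3

Let $p\ge6T$ be prime, and let the sample space be $\mathbb F_p^{T+1}$. Put $\theta(P)=1$ if the support of $P$ spans the space, and $\theta(P)=0$ otherwise. The estimator outputs 1 exactly when it has at least $m$ observations and the first $m$ are linearly independent.

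**Claim 1.** In $\nu_0$ the observations are uniform, so the target is 1. Any $m\le T$ of them are linearly dependent with probability at most $2/p\le1/T$.

**Claim 2.** An environment in $\mathcal E$ is specified by matrices $G_j\in\mathbb F_p^{(T+1)\times L}$, one for each of its $T/L$ segments. Regime $j$ is the law of $G_j\zeta$ with $\zeta$ uniform on $\mathbb F_p^L$.

Every mixture is supported on the span of $T$ vectors, so its target is 0. The estimator can err only if no regime contributes more than $L$ of the first $m$ observations. For a single regime this is impossible, since $m>L$.

For mixture weights $w_j$, the probability of this event is nonincreasing in the sample size. A $\mathrm{Poisson}(m/2)$ variable is at most $m$ with probability at least $1/2$. The error probability is therefore at most

$$2\prod_j\mathbb P\big(\mathrm{Poisson}(mw_j/2)\le L\big).$$

As a function of $\lambda$, $\mathbb P(\mathrm{Poisson}(\lambda)\le L)$ is the survival function of a $\mathrm{Gamma}(L+1,1)$ variable, and so is log-concave. The product is thus largest at equal weights, where $\lambda=mL/(2T)\le L/2$. At that value,

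$$\mathbb P(\mathrm{Poisson}(\lambda)>L)\ge\exp(-\lambda)\Big(\frac\lambda{L+1}\Big)^{L+1}\ge\Big(\frac m{8T}\Big)^{L+1}.$$

This gives the bound $\eta$.

**Claim 3.** Draw the matrices $G_j$ independently and uniformly. The observations in segment $j$ form a matrix $G_jZ_j$, where $Z_j$ is a uniform $L\times L$ matrix. It is singular with probability at most $2/p$. Given any invertible $Z_j$, the product $G_jZ_j$ is uniform.

The law of the whole stream is therefore within total variation $2T/p\le1/3$ of its law under $\nu_0$. The targets differ in every round. Hence the regret in $\nu_0$ and the average regret over $\mathcal E$ sum to at least $2T/3$. ∎

### A.6 Proof of Proposition 3.1

Let $g_m(x)=x^{m-1}\exp(-x)/(m-1)!$. Let $\mathrm{NB}(m)$ be the mixture of $\mathrm{Poisson}(x)$ laws with mixing density $g_m$. Its generating function is $(2-s)^{-m}$, and it counts the tails before the $m$-th head of a fair coin. We first show that a small shift of this law is almost a Poisson mixture.

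**Claim A.5.** *For integers $m\ge1$ and $0\le a\le m/100$, the law of $a+\mathrm{NB}(m)$ is at most $1+2\exp(-m/50)$ times a mixture of Poisson laws.*

*Proof.* Write $s=2-(2-s)$ in the generating function $s^a(2-s)^{-m}$. This represents the shifted law as a Poisson mixture with signed density

$$\tilde g=\sum_{i=0}^a\binom ai2^{a-i}(-1)^ig_{m-i},\qquad\int\tilde g=1.$$

It suffices to bound $\int|\tilde g|$.

Put $y=2x$. Then $\tilde g(x)=2^ag_m(x)D_a$, where the Charlier polynomials $D_i$ are defined by

$$\sum_{i\ge0}D_i\frac{t^i}{i!}=\exp(t)\,(1-t/y)^{m-1}.$$

Differentiating in $t$ gives

$$yD_{i+1}=(y-m+1+i)D_i-iD_{i-1},\qquad D_0=1.$$

Suppose $x\ge3m/4$. Then $D_1\ge1/3$. If $D_i\ge D_{i-1}/6>0$ and $i\le a$, the recurrence gives $D_{i+1}/D_i\ge1/3-5i/y\ge1/6$. By induction, $\tilde g(x)>0$.

On the remaining range, Chernoff's bound gives $\int_0^{3m/4}g_{m-i}\le\exp(m/4)(3/4)^{m-a}$ for $i\le a$. Hence

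$$\int_0^{3m/4}|\tilde g|\le4^a\Big(\tfrac34\exp(\tfrac14)\Big)^m\le\exp(-m/50).$$

It follows that $\int|\tilde g|\le1+2\exp(-m/50)$. ∎

We now prove the proposition. Restrict attention to the positions covered by cells. Let $\mathbf c$ record the number of observations selected from each segment, before truncation to $2k$.

For large enough $C_1$, every segment other than the first and last contains at least 800 whole cells. Call these segments *interior*. Each cell then meets at most two segments. Call a cell *outer* if it is split by the first or last change, and *inner* if it is split by another change. There are at most two outer cells.

**Step 1: The rejection step.** Each proposed cell count is $\mathrm{NB}(b)$. Evaluating its generating function at $3/2$ shows that it exceeds $4b$ with probability at most $(32/81)^b\le1/N$. There are at most $N/8$ cells.

The proposed total is $\mathrm{NB}(m)$ for some $m\ge N/16\ge2k$. By the coin interpretation, it is at least $m$ with probability $1/2$. A proposal is therefore accepted with probability at least $3/8$. At the cost of a factor $8/3$, we may replace the accepted law by the proposal law restricted to counts at most $4b$.

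**Step 2: Outer cells.** Suppose a cell of length $h=8b$ has $v$ positions to the left of a change, and $s\le h/2$ positions are selected. Put $\rho=v/h$. The probability that $z$ selected positions lie on the left is

$$\mathrm{Bin}_{s,\rho}(z)\,\frac{\mathrm{Bin}_{h-s,\rho}(v-z)}{\mathrm{Bin}_{h,\rho}(v)}\le C\,\mathrm{Bin}_{s,\rho}(z).$$

Indeed, $v$ is the mode of $\mathrm{Bin}_{h,\rho}$, and the largest atom of any binomial law has order $(1+\text{variance})^{-1/2}$. Sharper bounds of this kind appear in Dümbgen et al. (2021).

At the cost of another constant factor, we may therefore split the outer counts binomially. We then drop the restriction to counts at most $4b$ in all cells except the inner ones, which only increases the measure. Given its Gamma variable, an outer cell now contributes independent Poisson counts to its two segments.

**Step 3: Inner cells.** Fix the contributions of all inner cells. The first and last segments receive nothing from them, and their whole cells contribute Poisson mixtures.

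An interior segment receives a fixed number $a\le8b$ from inner cells. It also receives an independent $\mathrm{NB}(m)$ count from its whole cells, with $m\ge800b$. By Claim A.5, the law of this sum is at most $1+2/N$ times a Poisson mixture. There are at most $N$ segments, so the product of these factors is at most $\exp(2)$.

Sums of independent Poisson variables are Poisson. Averaging over the inner cells, we conclude that the law of $\mathbf c$ is at most $C_2$ times a mixture of laws with independent Poisson coordinates.

**Step 4: From counts to observations.** Given $\mathbf c$, the shuffled selection can be generated by arranging the segment labels uniformly and drawing independently from the corresponding regimes. Let $\varphi(\mathbf c)$ be the resulting expectation of $f$ on the first $2k$ entries. Set $\varphi(\mathbf c)=0$ if there are fewer than $2k$ entries.

Suppose the counts are independent Poisson variables with means $\lambda_j$. Given their total, the shuffled observations are i.i.d. from $Q=\sum_j\lambda_jP_j/\sum_j\lambda_j$. Thus $\mathbb E\varphi\le\int f\,dQ^{\otimes2k}$ under each such law. Since $\varphi\ge0$, the domination in Step 3 completes the proof. ∎
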